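**A NECESSARY CONDITION FOR SMOOTH-CONVEX PROBLEMS WITH A NON-UNIFORM FAMILY OF INEQUALITY CONSTRAINTS**

Claude

*Autonomous unpublished manuscript*

Mezei [2] extended the Lagrange principle of Ioffe and Tikhomirov [1] to a sequence of inequality constraints which together form a smooth mapping into $l^\infty$. Other rules for infinite families also require uniformity in the index: uniform Fréchet differentiability [3] (see also [4]), equi-Gâteaux differentiability [5], or a common Lipschitz constant [6, 7]. Among results without uniformity, the closest known to us is that of Pérez-Aros [8], who estimates subdifferentials of a supremum on an Asplund space by those of finite maxima at nearby points. The extremal principles of [9] take the normal to each constraint set at a separate point.

Here we remove the uniform bounds and the uniform smoothness, in arbitrary Banach spaces, and we admit an additional closed convex constraint. We keep the convexity in the control, the smoothness of the operator equation and a finite codimension condition. The inequalities are normalized by weights, which exist, for example, if each function is separately bounded in the control. The multiplier is a weak\* limit of finitely supported ones. Each of these is carried by the cost and by constraints which are *exactly active at one common point*. That point, whose control may be a finite mixture, *solves the operator equation exactly*.

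The theorem of [2] follows, with a strictly stronger conclusion. Examples show that in general the moving point cannot be replaced by the minimum point, nor the weak\* limit by a norm limit.

Let $X$, $Y$ be real Banach spaces, $\Omega\subset X$ a closed convex set, $U$ and $I$ any sets, $0\notin I$, and $I_0:=I\cup\{0\}$. Given $F:X\times U\to Y$ and $f=(f_i)_{i\in I_0}$ with $f_i:X\times U\to\mathbf R$, our problem is

$$f_0(x,u)\to\inf,\tag{1}$$
$$(x,u)\in\Omega\times U,\tag{2}$$
$$F(x,u)=0,\tag{3}$$
$$f_i(x,u)\le0\quad(i\in I).\tag{4}$$

A mapping is $C_1$ *at a point* if it is Fréchet differentiable nearby and its derivative is norm continuous at that point. A non-empty bounded convex set $D\subset X^*$ is an *upper differential* of a function $\varphi$ at $x$ if

$$\limsup_{t\downarrow0,\ h'\to h}\frac{\varphi(x+th')-\varphi(x)}t\le\sup_{\xi\in D}\langle\xi,h\rangle\quad(h\in X).$$

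This is a form of Pshenichnyi's upper convex approximation. Examples are $\{\varphi'(x)\}$ for a Fréchet differentiable function and Clarke's gradient for a locally Lipschitz one. Put $\|D\|:=\sup_{\xi\in D}\|\xi\|$.

We call (1)–(4) *smooth-convex at* $(x_*,u_*)$ under the following conditions.

A) The pair $(x_*,u_*)$ is admissible, that is, (2)–(4) hold for it.

B) For each $u\in U$ the mapping $F(\cdot,u)$ is $C_1$ at $x_*$. On some open neighbourhood $k_u$ of $x_*$ all the functions $f_i(\cdot,u)$ are continuous and have upper differentials $D_i(x,u)$, which we fix.

C) For all $x$ in some neighbourhood of $x_*$, all $u^1,u^2\in U$ and $s\in[0,1]$, some $\bar u\in U$ satisfies

$$F(x,\bar u)=sF(x,u^1)+(1-s)F(x,u^2),$$
$$f_i(x,\bar u)\le sf_i(x,u^1)+(1-s)f_i(x,u^2)\quad(i\in I_0).$$

The pair $(x_*,u_*)$ is a *local minimum point* if no admissible $(x,u)$ with $x$ in a certain neighbourhood of $x_*$ has smaller cost.

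A *mixture* is a finitely supported probability distribution $\nu$ on $U$. We identify $u$ with the unit mass at $u$. For $\varphi=F,f_i,D_i$ put

$$\varphi(x,\nu):=\sum_{u\in\operatorname{supp}\nu}\nu(u)\varphi(x,u),\qquad d(x,\nu):=\|x-x_*\|+1-\nu(u_*),$$

where it is understood that $x\in k_u$ for $u\in\operatorname{supp}\nu$. An index $i\in I$ is *active* at $(x,\nu)$ if $f_i(x,\nu)=0$.

We call $(x,\nu)$ a *trial point* if $x\in\Omega$, $F(x,\nu)=0$, and either $(x,\nu)=(x_*,u_*)$ or $f_0(x,\nu)<f_0(x_*,u_*)$. A net $(x^\sigma,\nu^\sigma)$ *tends to* $(x_*,u_*)$ if

$$d(x^\sigma,\nu^\sigma)\max_{u\in\operatorname{supp}\nu^\sigma}\rho(u)\to0\quad\text{for every }\rho:U\to[1,\infty[.$$

Positive functions $w_i(x,\nu)$ $(i\in I_0)$ with $w_0\ge1$ are *weights* if there are constants $K$ and $K_u$ $(u\in U)$ with the following property. For every finite $V\subset U$ containing $u_*$ there is an $\varepsilon_V>0$ such that

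$$\|D_i(x,\nu)\|\le Kw_i(x,\nu),\qquad|f_i(x,u)-f_i(x,u_*)|\le K_uw_i(x,\nu)\tag{5}$$

whenever $i\in I_0$, $u\in V$, $\operatorname{supp}\nu\subset V$ and $d(x,\nu)\le\varepsilon_V$.

Suppose, for instance, that each $f_i(x,\cdot)$ is bounded on $U$, by a bound depending arbitrarily on $i$ and $x$. Then we may take

$$w_i(x,\nu):=\|D_i(x,\nu)\|+\sup_{u\in U}|f_i(x,u)-f_i(x,u_*)|,$$

increased by 1 if $i=0$ or if the sum vanishes. In particular, weights always exist when there is no control.

The Lagrange function is

$$\mathcal L(x,u,\lambda,y^*):=\langle\lambda,f(x,u)\rangle+\langle y^*,F(x,u)\rangle.$$

Here $\lambda=(\lambda_i)_{i\in I_0}$ has finite support. When $f(x,u)$ is bounded we also admit $\lambda\in l^\infty(I_0)^*$. Let $\Lambda:=\partial_1F(x_*,u_*)$, and let $Q$ be the convex cone generated by $\Lambda(\Omega-x_*)$ and $F(x_*,U)$.

**Theorem** *(necessary conditions for a non-uniform family of constraints). Assume that*

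*a) problem (1)–(4) is smooth-convex at $(x_*,u_*)$, and $(w_i)$ is any system of weights,*

*b) $\operatorname{cl}Q\subset\mathbf R_+\Lambda(\Omega-x_*)+Y_1$ for some finite-dimensional subspace $Y_1\subset Y$,*

*c) $(x_*,u_*)$ is a local minimum point.*

*Then there are $\mu\in\{0,1\}$ and $y^*\in Y^*$, not both zero, a functional $\xi\in X^*$, a net of trial points $(x^\sigma,\nu^\sigma)$ tending to $(x_*,u_*)$, finitely supported $\lambda^\sigma\ge0$, and $\xi_i^\sigma\in D_i(x^\sigma,\nu^\sigma)$ such that*

$$\sum_{i\in I_0}\lambda_i^\sigma\xi_i^\sigma\xrightarrow{w^*}\xi,\qquad\langle\xi+\Lambda^*y^*,x-x_*\rangle\ge0\quad(x\in\Omega),\tag{6}$$

$$\lim_\sigma\big[\mathcal L(x^\sigma,u,\lambda^\sigma,y^*)-\mathcal L(x^\sigma,u_*,\lambda^\sigma,y^*)\big]\ge0\quad(u\in U),\tag{7}$$

$$\lambda_i^\sigma f_i(x^\sigma,\nu^\sigma)=0\quad(i\in I),\qquad\sum_{i\in I_0}\lambda_i^\sigma w_i(x^\sigma,\nu^\sigma)=\mu,\tag{8}$$

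*and, for each $i\in I$,*

$$f_i(x^\sigma,\nu^\sigma)\le0\quad\text{for all sufficiently large }\sigma.\tag{9}$$

*If $Q=Y$, one can take $\mu=1$.*

For $\Omega=X$, condition b) holds if the range of $\Lambda$ has finite codimension. It also holds if this range is closed and there is no control.

**Proof.** Closed unit balls are denoted by $B_Z$, $B_Y$, etc. Besides separation and extension theorems we use two known results.

(E) (Ekeland [10].) Let $\varphi$ be continuous and bounded below on a closed subset $N$ of a Banach space, let $z_0\in N$ and $s>0$. Then some $z\in N$ satisfies $\varphi(z)+s\|z-z_0\|\le\varphi(z_0)$ and $\varphi(z')\ge\varphi(z)-s\|z'-z\|$ for all $z'\in N$.

(R) (The Robinson–Ursescu theorem and Robinson's stability theorem; see [11] and [12, Chapter 5].) Let $W\ni0$ be a closed convex subset of a Banach space $Z$, and let $T:Z\to Y$ be bounded and linear with $T(\mathbf R_+W)=Y$. Then $T(W\cap B_Z)$ is a neighbourhood of 0. If moreover $G$ is $C_1$ at 0, $G(0)=0$ and $G'(0)=T$, then there is a $\kappa$ with $\operatorname{dist}(z,W\cap G^{-1}(0))\le\kappa\|G(z)\|$ for all $z\in W$ near 0.

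Let $P$ be the convex cone of pairs $p=(h,\alpha)$, where $h\in\mathbf R_+(\Omega-x_*)$ and $\alpha\ge0$ is a finitely supported function on $U\setminus\{u_*\}$. Put

$$Tp:=\Lambda h+\sum_u\alpha(u)F(x_*,u),$$

so that $Q=T(P)$. For a finite $V\subset U$ containing $u_*$, let $Z_V:=X\times\mathbf R^{V\setminus\{u_*\}}$, with the norm $\|h\|+\sum|\alpha(u)|$, and let

$$W_V:=(\Omega-x_*)\times\Big\{\alpha\ge0\ \Big|\ \sum\alpha(u)\le1\Big\},\qquad P_V:=\mathbf R_+W_V=P\cap Z_V.$$

*Case 1: $Q\ne Y$.* It suffices to find a non-zero $y^*\in Y^*$ which is non-negative on $Q$. Then (6)–(9) hold for the constant net $(x_*,u_*)$ with $\mu=0$, $\lambda^\sigma=0$, $\xi=0$.

If $Q$ is not dense, separation gives such a $y^*$. If it is dense, b) gives $Q+Y_1=Y$, so $Q\cap Y_1\ne Y_1$. Hence some non-zero linear functional on $Y_1$ is non-negative on $Q\cap Y_1$. By M. Riesz's extension theorem it extends to a linear functional $y^*$ on $Y$ which is non-negative on $Q$. This extension is bounded below on $\Lambda(\Omega-x_*)+B_{Y_1}$. That set is a neighbourhood of 0, by (R) applied to $(h,y)\mapsto\Lambda h+y$ and $(\Omega-x_*)\times Y_1$. Thus $y^*$ is continuous.

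*Case 2: $Q=Y$.* Write the vectors of a basis of $Y_1$, and their negatives, as elements of $T(P)$. Only finitely many controls occur. By b), therefore, $T(P_{V_0})=Y$ for some finite $V_0\ni u_*$.

To a pair $(x,\nu)$ and a $\xi_i\in D_i(x,\nu)$ we attach the linear form

$$\zeta_i(h,\alpha):=\langle\xi_i,h\rangle+\sum_u\alpha(u)\big(f_i(x,u)-f_i(x,u_*)\big).$$

The Theorem will follow from this assertion.

(10) *Let $V\supset V_0$, $J\subset I$ and $\emptyset\ne H\subset P_V\cap\ker T$ be finite sets, and let $\varepsilon>0$. Then there is a trial point $(x,\nu)$ with $\operatorname{supp}\nu\subset V$, $d(x,\nu)\le\varepsilon$ and $f_i(x,\nu)\le0$ $(i\in J)$, at which some finitely supported $\lambda\ge0$ and some $\xi_i\in D_i(x,\nu)$ satisfy (8) with $\mu=1$ and*

$$\sum_i\lambda_i\zeta_i(p)\ge-\varepsilon\quad(p\in H).$$

Suppose that (10) is known. Direct the quadruples $\sigma=(V,H,J,\rho)$, where $\rho:U\to[1,\infty[$, by inclusion and pointwise order. Apply (10) with $\varepsilon:=\min\{\varepsilon_V,1/\max_V\rho\}$. The resulting net tends to $(x_*,u_*)$ and satisfies (8) and (9).

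By (5), $\|\sum\lambda_i^\sigma\xi_i^\sigma\|\le K$, and the numbers

$$\Phi^\sigma(u):=\sum_i\lambda_i^\sigma\big(f_i(x^\sigma,u)-f_i(x^\sigma,u_*)\big)$$

satisfy $|\Phi^\sigma(u)|\le K_u$ as soon as $u\in V$. The space $KB_{X^*}\times[-\infty,\infty]^U$ is compact when its first factor has the weak\* topology. Along a subnet, therefore, $\sum\lambda_i^\sigma\xi_i^\sigma$ has a weak\* limit $\xi$ and every $\Phi^\sigma(u)$ has a finite limit $\Phi(u)$. By (10), the form

$$\ell(h,\alpha):=\langle\xi,h\rangle+\sum_u\alpha(u)\Phi(u)$$

is non-negative on $P\cap\ker T$.

Define $\pi(y):=\inf\{\ell(p)\mid p\in P,\ Tp=y\}$. If $p,p'\in P$, $Tp=y$ and $Tp'=-y$, then $\ell(p)\ge-\ell(p')$. So $\pi$ is finite, and it is sublinear. By (R) for $W_{V_0}$ it is bounded above near 0. The Hahn–Banach theorem gives $y^*\in Y^*$ with $-y^*\le\pi$, whence

$$\ell(p)+\langle y^*,Tp\rangle\ge0\quad(p\in P).$$

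Taking $p=(x-x_*,0)$ we get (6). Taking $h=0$ and the unit mass at $u$ for $\alpha$, and using the continuity of $F(\cdot,u)$ and $F(\cdot,u_*)$, we get (7).

It remains to prove (10). Assume that it fails for some $V,J,H,\varepsilon$. We shall lower the cost by a fixed amount in every finite subproblem, and then bring all the points so obtained into one compact set. Mixtures are used as in [1, 2]. The role of the finitely many directions in $H$ is related to the compactly epi-Lipschitzian sets of [13].

*1. Descent directions.* Write $Z:=Z_V$, $W:=W_V$. To $z=(h,\alpha)\in Z$ assign $x:=x_*+h$ and $\nu:=\alpha$, completed by $\nu(u_*):=1-\sum\alpha(u)$. For $z\in W$ this $\nu$ is a mixture and $d(x,\nu)=\|z\|$. Put

$$G(z):=\sum_{u\in V}\nu(u)F(x,u),\qquad M:=W\cap G^{-1}(0),$$

and, for $z\in W$,

$$g_0(z):=f_0(x,\nu)-f_0(x_*,u_*),\qquad g_i(z):=f_i(x,\nu)\quad(i\in I).$$

The mapping $G$ is $C_1$ at 0, with $G(0)=0$ and $G'(0)=T$. We work in a ball about 0 of radius less than $\varepsilon$ and $\varepsilon_V$, in which $x\in k_u$ for all $u\in V$. There all the $g_i$ are continuous. If $z,z_t\in W$ and $z_t=z+tv+o(t)$, then

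$$\limsup_{t\downarrow0}\frac{g_i(z_t)-g_i(z)}t\le\sup_{\xi_i\in D_i(x,\nu)}\zeta_i(v).\tag{11}$$

This follows from B), because the numerator equals

$$\sum_u\nu(u)\big[f_i(x_t,u)-f_i(x,u)\big]+\sum_{u\ne u_*}\big(\alpha_t(u)-\alpha(u)\big)\big[f_i(x_t,u)-f_i(x_t,u_*)\big].$$

By (5), $\|\zeta_i\|_{Z^*}\le K'w_i(z)$, where $K':=\max\{1,K,\max_VK_u\}$.

Let $z\in M$ be a trial point, that is, $z=0$ or $g_0(z)<0$, and let $g_i(z)\le0$ for $i\in J$. Consider the vectors $\big(\sum\lambda_i\zeta_i(p)\big)_{p\in H}$ for all choices of the $\xi_i$ and of $\lambda\ge0$ satisfying (8) with $\mu=1$. They form a non-empty convex subset of $\mathbf R^H$, which by assumption misses $[-\varepsilon,\infty[^H$. A functional separating the two sets has non-negative coefficients, and we normalize their sum to 1. This yields a $p\in\operatorname{conv}H$ with $\sum\lambda_i\zeta_i(p)\le-\varepsilon$ for all these choices.

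Put $H':=(3K'/\varepsilon)H$. Concentrating $\lambda$ at one index, we find that for each such $z$ there is an $e\in\operatorname{conv}H'$ with

$$\zeta_i(e)\le-3K'w_i(z)\quad\text{for all }\xi_i\in D_i(x,\nu),\text{ if }i=0\text{ or }i\text{ is active at }z.\tag{12}$$

We fix

$$E:=\operatorname{lin}H,\quad R:=2+\max_{p\in H'}\|p\|,\quad m:=2R+2,\quad C:=5^m,\quad\eta:=\frac1{20C}.$$

*2. Tangent vectors.* For $z\in M$ near 0 consider the convex cone

$$\mathcal T(z):=\{v\in\mathbf R_+(W-z)\mid G'(z)v=0\}.$$

If $v\in\mathcal T(z)$, then $z+tv\in W$ for small $t>0$ and $G(z+tv)=o(t)$. So (R) gives points $z_t=z+tv+o(t)$ in $M$.

Choose $\gamma>0$ with $2\gamma B_Y\subset T(W\cap B_Z)$. Let $z\in M\cap B_Z$ be so near to 0 that $\|Tp-G'(z)(p-z)\|\le\gamma$ for all $p\in B_Z$. Given $y_0$ of norm $2\gamma$, choose successively $p_k\in W\cap B_Z$ with $Tp_k=y_k$, and put

$$y_{k+1}:=2\big(y_k-G'(z)(p_k-z)\big)\in2\gamma B_Y.$$

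Then $p:=\sum_{k\ge0}2^{-k-1}p_k$ lies in $W\cap B_Z$, and $y_0=2G'(z)(p-z)$. By homogeneity, every $y\in Y$ is the image under $G'(z)$ of a vector of $\mathbf R_+(W-z)$ of norm at most $2\|y\|/\gamma$. Applying this to $y=-G'(z)q$, we obtain

$$\operatorname{dist}(q,\mathcal T(z))\le\frac2\gamma\|G'(z)q\|\quad\big(q\in\mathbf R_+(W-z)\big).$$

We use this estimate twice. First, write $p\in H'$ as $sp'$ with $s\ge0$, $p'\in W$, and take $q:=s(p'-z)$. As $z\to0$, we have $q\to p$ and $G'(z)q\to Tp=0$. Secondly, for $a,z\in M\cap rB_Z$ take $q:=a-z$. The mean value inequality gives

$$\|G'(z)q\|=\|G(a)-G(z)-G'(z)q\|\le2\|q\|\sup_{rB_Z}\|G'-T\|.$$

Hence we can fix $r>0$ so small that all the preceding statements hold on a neighbourhood of $rB_Z$, and that

$$\operatorname{dist}(e,\mathcal T(z))<\eta,\qquad\operatorname{dist}\Big(\frac{a-z}{\|a-z\|},\mathcal T(z)\Big)<\eta\tag{13}$$

for all $z\in M\cap rB_Z$, $e\in\operatorname{conv}H'$ and $a\in(M\cap rB_Z)\setminus\{z\}$.

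By induction, C) extends to all mixtures. In view of c), we may therefore also assume that no $z\in M\cap rB_Z$ satisfies $g_0(z)<0$ together with $g_i(z)\le0$ for all $i\in I$.

From now on $S$ runs over the finite sets with $J\subset S\subset I$. Define the closed sets

$$M_S:=\{z\in M\cap rB_Z\mid g_i(z)\le0\ (i\in S)\}.$$

(14) *Let $z\in M_S$ be a trial point with $\|z\|<r$. Let $b=0$, or $b=(a-z)/\|a-z\|$ with $a\in M\cap rB_Z$, $a\ne z$. Then there are $e\in E$, $v\in Z$ and, for small $t>0$, points $z_t=z+tv+o(t)\in M_S$ such that*

$$\|v-b-e\|\le2\eta,\qquad\|v\|<R,\qquad g_0(z_t)\le g_0(z)-t.$$

Indeed, take $e$ from (12). By (13) there is a $v\in\mathcal T(z)$ within $2\eta$ of $b+e$, and then $\|v\|<R$. Let $z_t\in M$ be the corresponding points. For $i=0$ and for active $i$,

$$\zeta_i(v)\le(-3+1+2\eta)K'w_i(z)\le-\tfrac32w_i(z).$$

Since $w_0\ge1$, (11) gives the assertion on $g_0$. It also gives $g_i(z_t)<0$ for the active $i\in S$. The other constraints of the finite set $S$ are preserved by continuity. This proves (14).

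*3. A decrease of the cost independent of $S$.* Fix $\delta_0>0$ with $(3C+3)\delta_0<r$, and put

$$\tau:=\delta_0/R,\qquad N_S:=\{z\in M_S\mid g_0(z)\le-\tau\}.$$

We show that each of the closed sets $N_S$ meets $\delta_0B_Z$.

Apply (E) on $M_S$ to $\varphi:=\max\{g_0+\tau,0\}$, with $z_0=0$ and $s=1/R$. The point $z$ obtained satisfies $\varphi(z)+\|z\|/R\le\tau$. Thus $\|z\|\le\delta_0$ and $g_0(z)\le-\|z\|/R$, so $z$ is a trial point. If $\varphi(z)>0$, then (14) with $b=0$ gives $\varphi(z_t)\le\varphi(z)-t$ and $\|z_t-z\|<Rt$ for small $t$, contrary to (E). Hence $z\in N_S$.

*4. Approaching a finite-dimensional set.* We prove the following.

(15) *Let $a\in M$, $\delta>0$ and $\|a\|+C\delta<r$. If $N_S$ contains a point $z_0$ with $\|z_0-a\|\le\delta$, then it contains a point $z$ with*

$$\|z-a\|\le C\delta,\qquad\operatorname{dist}(z,a+E)\le\delta/5.$$

Put $\psi(z):=\operatorname{dist}(z,a+E)$ and

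$$\varphi(z):=m\ln\max\{\psi(z),\delta/5\}+\ln\max\{\|z-a\|,\delta\}.$$

Apply (E) on $N_S$, starting from $z_0$, with $s:=1/(RC\delta)$. Let $z$ be the point obtained and $\Delta:=\|z-a\|$. From $\varphi(z)\le\varphi(z_0)\le(m+1)\ln\delta$ we get $\Delta\le5^m\delta=C\delta$. In particular $\|z\|<r$.

Suppose that $\psi(z)>\delta/5$. Then $\Delta>0$ and $\psi(z)/\Delta>1/(5C)=4\eta$. Apply (14) with $b:=(a-z)/\Delta$. The points $z_t$ stay in $N_S$. The function $\psi$ is 1-Lipschitz and invariant under translations by $E$, and $\psi(z+tb)=(1-t/\Delta)\psi(z)$ for $0<t<\Delta$. Hence

$$\psi(z_t)\le\Big(1-\frac t\Delta\Big)\psi(z)+2\eta t+o(t)\le\Big(1-\frac t{2\Delta}\Big)\psi(z)+o(t).$$

For small $t$ we still have $\psi(z_t)>\delta/5$, and the second term of $\varphi$ increases by at most $Rt/\Delta$. Consequently

$$\varphi(z_t)-\varphi(z)\le\Big(R-\frac m2\Big)\frac t\Delta+o(t)\le-\frac t{C\delta}+o(t).$$

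This contradicts (E), since $s\|v\|<1/(C\delta)$. So (15) holds.

*5. Passage to all the constraints.* Let $\delta_n:=2^{-n}\delta_0$. We construct finite sets $A_n\subset M$, independent of $S$, and points $z_S^n\in N_S$ with

$$\operatorname{dist}(z_S^n,A_n)\le\delta_n,\qquad\|z_S^{n+1}-z_S^n\|\le(C+1)\delta_n.$$

Take $A_0:=\{0\}$ and $z_S^0\in N_S\cap\delta_0B_Z$. For $n\ge1$ the set $A_n$ will be chosen among the points $z_S^n$. Thus every point constructed has norm at most $(2C+3)\delta_0$.

Suppose that stage $n$ is complete. For each $S$ choose $a\in A_n$ with $\|z_S^n-a\|\le\delta_n$. As $\|a\|+C\delta_n<r$, assertion (15) provides $z_S^{n+1}\in N_S$ within $C\delta_n$ of $a$ and within $\delta_n/5$ of $a+E$.

All the points $z_S^{n+1}$ lie within $\delta_n/5$ of a bounded part of $A_n+E$. That part is totally bounded, because $A_n$ is finite and $\dim E<\infty$. So finitely many balls of radius $\delta_n/4$ cover these points. From each ball that contains some of them we select one. The selected points form $A_{n+1}$, and $\operatorname{dist}(z_S^{n+1},A_{n+1})\le\delta_{n+1}$ for all $S$.

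Each sequence $(z_S^n)_n$ converges to some $z_S\in N_S$, and

$$\operatorname{dist}(z_S,A_n)\le(2C+3)\delta_n\quad\text{for all }S\text{ and }n.$$

Hence the closure $\Gamma$ of the set of all $z_S$ is compact. The compact sets $\Gamma\cap N_S$ are non-empty, and $N_{S\cup S'}=N_S\cap N_{S'}$. They therefore have a common point $z$. It belongs to $M\cap rB_Z$ and satisfies $g_0(z)\le-\tau$ and $g_i(z)\le0$ for every $i\in I$. This is excluded by the choice of $r$. Assertion (10) follows, and with it the Theorem. □

We next derive conditions at the point $(x_*,u_*)$ itself. Elements of $l^\infty(I_0)^*$ are regarded as finitely additive measures.

**Corollary.** *Let (1)–(4) be smooth-convex at $(x_*,u_*)$, and let b) and c) hold. Suppose that each $f(\cdot,u)$ is a Lipschitz mapping of a neighbourhood of $x_*$ into $l^\infty(I_0)$, and that the functions $f_i(\cdot,u_*)$ are Fréchet differentiable on a common neighbourhood of $x_*$. Suppose also that*

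$$\langle\partial_1f_i(x,u_*),h\rangle\to\langle\partial_1f_i(x_*,u_*),h\rangle\quad\text{as }x\to x_*\qquad(i\in I_0,\ h\in X),$$

*and that one of the following holds:*

*(i) for each $h$ this convergence is uniform in $i$;*

*(ii) $I=\mathbf N$, and there are $c>0$ and $v_n\in U$ such that the sequence $f(x_*,v_n)$ is bounded in $l^\infty$ and tends coordinatewise to $f(x_*,u_*)$, $F(x_*,v_n)\to0$ weakly, and $\limsup_{i\to\infty}f_i(x_*,v_n)\le-c$ for every $n$.*

*Then there are $0\le\lambda\in l^\infty(I_0)^*$ and $y^*\in Y^*$, not both zero, such that*

$$\int_{I_0}\langle\partial_1f_i(x_*,u_*),x-x_*\rangle\,d\lambda(i)+\langle y^*,\Lambda(x-x_*)\rangle\ge0\quad(x\in\Omega),\tag{16}$$

$$\mathcal L(x_*,u,\lambda,y^*)\ge\mathcal L(x_*,u_*,\lambda,y^*)\quad(u\in U),\tag{17}$$

$$\int_I|f_i(x_*,u_*)|\,d\lambda(i)=0,\tag{18}$$

*and*

(19) *whenever $I_1,\dots,I_k\subset I$ have positive measure, there are trial points with arbitrarily small $d(x,\nu)$ at which every one of these sets contains an active index.*

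*In case (ii), moreover, $\lambda\in l^1$.*

**Proof.** Choose $L_u\ge1$ so that $f(\cdot,u)$ is bounded by $L_u$ and $L_u$-Lipschitz on the open ball $k_u$ of radius $1/L_u$ about $x_*$, and so that the $f_i(\cdot,u_*)$ are differentiable on $k_{u_*}$. Take $D_i(x,u_*):=\{\partial_1f_i(x,u_*)\}$, and $D_i(x,u):=L_uB_{X^*}$ for $u\ne u_*$. Then $w_i\equiv1$ are weights, with $K=L_{u_*}+1$ and $K_u=L_u+L_{u_*}$.

Apply the Theorem and pass to a subnet on which $\lambda^\sigma\to\lambda$ weak\*. Then $\lambda\ge0$ and $\lambda(I_0)=\mu$. Using $\rho(u):=L_u$, we have, uniformly in $i$,

$$f_i(x^\sigma,\nu^\sigma)\to f_i(x_*,u_*),\qquad\|\xi_i^\sigma-\partial_1f_i(x^\sigma,u_*)\|\to0.$$

Also $f(x^\sigma,u)\to f(x_*,u)$ in $l^\infty(I_0)$ for each $u$. So (7) gives (17), and (8) gives (18). If all $\lambda(I_j)>0$, then eventually all $\lambda^\sigma(I_j)>0$, and (8) gives (19). In case (i), (16) follows at once from (6).

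In case (ii) write $\lambda=\lambda^a+\lambda^s$, where $\lambda^a:=(\lambda(\{i\}))_i\in l^1$ and $\lambda^s\ge0$ vanishes on finite sets. By (18), $\langle\lambda^s,f(x_*,u_*)\rangle=0$. Hence (17) gives

$$0\le\langle\lambda^a,f(x_*,v_n)-f(x_*,u_*)\rangle-c\|\lambda^s\|+\langle y^*,F(x_*,v_n)\rangle.$$

Letting $n\to\infty$ we find $\lambda^s=0$. The non-negative sequences $\lambda^\sigma$ converge coordinatewise to $\lambda$ and have the same sum, so they converge in $l^1$. The derivatives are uniformly bounded and converge weak\* for each $i$. Thus (6) again gives (16). □

For $\Omega=X$ and $I=\mathbf N$, case (i) contains the theorem of [2], and (19) is an additional conclusion. The argument in [2] produces a measure vanishing on the set of all constraints inactive at $(x_*,u_*)$. This is not always possible, as the problem $-x\to\inf$, $x-1/n\le0$ $(n\in\mathbf N)$ shows. The Corollary confirms the statement of [2] without that step. Case (ii) needs no uniform differentiability. Tail conditions were used to obtain multipliers in $l^1$ by Dechert [14].

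In the following examples there is no control, $Y=\{0\}$, $\Omega=X$ and $x_*=0$.

**Example 1** *(the conclusion is stronger already for linear data).* On $\mathbf R^2$ let

$$f_0=x_1,\qquad f_{2n}=x_2-1/n,\qquad f_{2n-1}=-x_2-1/n.$$

The origin is not a local minimum point. Nevertheless (16)–(18) hold for any $\lambda\ge0$ which vanishes on finite sets and gives mass $1/2$ to the even and to the odd indices. Any Fritz John rule which may average the gradients of all almost active constraints is satisfied in the same way.

An even and an odd constraint are never active together, so by (19) one of the two classes has measure zero. Then (16) forces $\lambda=0$. The Corollary thus rejects the origin.

**Example 2** *(the point must be allowed to move).* On $\mathbf R$ let

$$f_0=-x,\qquad f_n(x)=\frac1n\Big(\sqrt{1+(nx-1)^2}-\sqrt2\Big).$$

These functions are analytic, convex and 1-Lipschitz. The $n$-th constraint means $0\le x\le2/n$, so 0 is the only admissible point. Since $f_0'(0)=-1$ and $f_n'(0)=-1/\sqrt2$, no non-zero $\lambda\ge0$ satisfies (16). The Theorem holds with the trial points $2/n$, where $f_n'=1/\sqrt2$.

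**Example 3** *(the limit in (6) cannot be taken in norm, even in Hilbert space).* Write the points of $X=\mathbf R\times l^2$ as $(t,x)$. Let $(e_n)$ be the unit vectors of $l^2$ and $\Pi_n$ the projection onto the first $n$ coordinates. Put $\beta_1:=1/4$, $\beta_{n+1}:=\beta_n^2/4$, and

$$q_n:=x-\Pi_nx-2\beta_ne_{n+1},\qquad\theta_n:=\max\{t^2+2\beta_n^2-\|q_n\|^2,0\},$$

$$f_0:=-t,\qquad f_n:=\|\Pi_nx\|^2+\theta_n^2-\beta_n^4.$$

The functions $f_n$ are continuously differentiable, and $f_n(0)<0$ for $n\ge1$. If $f_n\le0$, then

$$\|\Pi_nx\|\le\beta_n^2,\qquad\|q_n\|>|t|.$$

Hence the origin is the only admissible point.

Let $|t|\le1$ and $f_{n+1}(t,x)\le0$. Then $|x_{n+1}|\le\beta_n/4$ and $\|x-\Pi_{n+1}x\|\ge|t|-2\beta_{n+1}$. Therefore

$$\|q_n\|^2\ge\big(\tfrac74\beta_n\big)^2+t^2-4\beta_{n+1}\ge t^2+2\beta_n^2.$$

So $\theta_n=0$ and $f_n\le\beta_{n+1}^4-\beta_n^4<0$. It follows that at most one constraint is active at any point with $|t|\le1$.

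At a zero of $f_n$ we have

$$\partial_tf_n=4t\theta_n,\qquad\nabla_xf_n=2\Pi_nx-4\theta_nq_n.$$

The last two vectors are orthogonal and not both zero. Thus $\nabla_xf_n\ne0$ and $\|\nabla_xf_n\|\ge|\partial_tf_n|$.

Take the weights $w_0:=1$ and $w_n:=\|f_n'\|$, replaced by 1 where $f_n'=0$. Here $\mu=1$, and (6) requires $\xi=0$. For a multiplier satisfying (8) at a point with $|t|\le1$, put $s:=1-\lambda_0$. Then

$$\Big\|\sum_i\lambda_if_i'\Big\|\ge\max\Big\{\frac s{\sqrt2},\,1-2s\Big\}\ge\frac14.$$

So the convergence in (6) is not norm convergence.
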